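\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{o}_{\Prob}}
\newcommand{\Op}{\mathrm{O}_{\Prob}}
\newcommand{\UCB}{\operatorname{UCB}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\Rightarrow}
\newcommand{\fd}{\mathfrak d}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Stability Boundary\\and Wald Limits under Variance-Aware UCB}
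\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Han, Lv, Xu, and Zhou determined exactly when the pull counts of a two-armed variance-aware UCB policy are stable, but how closely must a proof follow the adaptive dynamics? We give a short, self-contained proof of their criterion that compares the arms only at deterministic counts. It has two ingredients: (i) the classical fact that an index policy is governed by the running minima of its indices; and (ii) an expansion of the running minimum for a single arm. One argument then covers all stable regimes, and the limit law in the unstable regime is read off directly. We also deduce their two inference theorems: the Wald statistic is asymptotically normal for each fixed target, and uniformly so over targets exactly when the optimal arm is stable. All three theorems are proved under the original assumptions. The only results we quote are Doob's maximal inequality and the Berry--Esseen theorem.
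\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose an experiment is run by a bandit algorithm and its results are reported with ordinary Wald intervals. The sample sizes depend on the data, so these intervals need a justification. The standard one, due to Lai and Wei \cite{lai}, is stability: to first order, the sample sizes are deterministic. Fan, Han, Lv, Xu, and Zhou \cite{fan} showed that stability can fail for a variance-aware upper confidence bound (UCB) policy. They settled two questions about this policy:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.2em]
\item \emph{Stability:} For which gaps and variances are the pull counts stable?
\item \emph{Inference:} Which Gaussian approximations survive when they are not?
\end{enumerate}
Their proof compares the two indices at the last pull of each arm. The counts at those rounds are random, and much of the work goes into locating them precisely enough to control the index errors there. In this paper, we instead fix an integer $k$ and ask whether the optimal arm is pulled more than $k$ times. Up to ties, the answer is decided by two independent random variables, one for each arm, and each has a simple expansion.

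\subsection{Model and policy}\label{sec:model}

The setting is that of \cite{fan}. For each horizon $T\geq3$, arm $a\in\{1,2\}$ has i.i.d.\ rewards $X_{a,1},X_{a,2},\ldots$ in $[0,1]$, with mean $\mu_a$ and variance $\sigma_a^2$. The arms are independent, and their laws may change with $T$. We assume $\Delta:=\mu_1-\mu_2>0$ and $\sigma_2>0$, and allow $\sigma_1=0$.

Let $\bar X_{a,n}$ and $\hat\sigma_{a,n}^2=n^{-1}\sum_{i\leq n}(X_{a,i}-\bar X_{a,n})^2$ be the mean and variance of the first $n$ rewards of arm $a$, and put $S_{a,n}=\sum_{i\leq n}(X_{a,i}-\mu_a)$. With $c_T=\rho\log T$ for a fixed $\rho>1$, the index is
\begin{align*}
 \UCB_a(n)=\bar X_{a,n}+\hat B_a(n),\qquad
 \hat B_a(n)=\Big(\hat\sigma_{a,n}\sqrt{\frac{c_T}{n}}\Big)\vee\frac{c_T}{n}.
\end{align*}
After one pull of each arm, the policy always pulls an arm whose index at its current count is largest. The tie-breaking rule plays no role below. The final counts are $n_{1,T}$ and $n_{2,T}=T-n_{1,T}$.

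\subsection{Overview of the results}\label{sec:overview}

\begin{definition}
We call arm $a$ \emph{stable} when $n_{a,T}/m_T\pto1$ for some deterministic $m_T\to\infty$.
\end{definition}

\paragraph{Allocation stability.}
Theorem~\ref{thm:sharp} is the sharp criterion of \cite[Theorem~2.3]{fan}. The original proof \cite[Appendix~A]{fan} establishes a first-order balance of the final indices, analyzes the balancing equation near its root, and proves a second, finer balance in a local regime. Sufficiency is shown separately inside and outside that regime, and necessity uses a perturbation bound for the root of a random equation. We replace these steps by Proposition~\ref{prop:minimum}, which concerns one i.i.d.\ sequence and does not involve the policy. Applied on either side of the balancing count, it gives sufficiency. Applied at counts of order $T/\sqrt{c_T}$, it gives necessity.

\paragraph{Gaussian inference.}
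Theorems~\ref{thm:fixed} and~\ref{thm:uniform} are \cite[Theorems~3.1 and~3.3]{fan}. Here we keep the original strategy, but running minima shorten it. The count of the auxiliary policy in \cite{fan} becomes an explicit formula. The normal approximation for i.i.d.\ sums takes the place of a martingale limit theorem in an enlarged filtration, and one integral shows that uniformity fails under instability.

\subsection{Related work}\label{sec:related}

\paragraph{Variance-dependent exploration.}
The policy is a variant of UCB-V \cite{audibert}. The three theorems are due to \cite{fan}, which contains the only earlier proofs we know. We also take four ideas from that paper: a bound on the relative index error over dyadic blocks (Lemma~\ref{lem:uniform}); the relations \eqref{eq:relations}, used there in limiting form; approximation of $n_{1,T}$ by a count independent of the arm-1 rewards (Proposition~\ref{prop:cross}); and the choice of a moving target whose Wald limit has negative mean.

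\paragraph{Running minima of indices.}
Describing an index policy through the lower envelopes of its indices is classical in the theory of Gittins indices \cite{mandelbaum,elkaroui}, and a one-sided version underlies the textbook regret bound for UCB \cite[Chapter~7]{lattimore}. Lemma~\ref{lem:order} is a form of this fact. The closest recent use is by Wang, Ye, and Zhong \cite{wang}. They build a lower envelope into a new algorithm, represent its counts offline, and bound their variance by the Efron--Stein inequality. We instead expand the envelope of the given policy down to the scale of its fluctuations.

\paragraph{Asymptotic behavior and inference.}
For canonical UCB, allocation limits and stability are studied in \cite{kalvit,khamaru,han}. Chen and Lu \cite{chen} obtain a joint central limit theorem for counts and means by linearizing the balancing equation, and our sufficiency argument is in the same spirit. The replacement of a random sample size in Lemma~\ref{lem:anscombe} is Anscombe's \cite{anscombe}.

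\paragraph{Asymptotic notation.}
Limits refer to $T\to\infty$. For positive, possibly random $f_T$, the symbols $\op(f_T)$ and $\Op(f_T)$ denote variables whose ratio to $f_T$ tends to zero in probability or is tight, respectively. They denote zero when $f_T=0$. All results hold along subsequences of horizons, and we often prove a limit by showing that every subsequence has a further subsequence with that limit.

\paragraph{Organization.}
Section~\ref{sec:stability} treats stability, Section~\ref{sec:inference} treats inference, and Section~\ref{sec:discussion} records a by-product and a limitation. The proofs are in Appendices~\ref{app:stability} and~\ref{app:inference}. They rely on two probability lemmas proved in Appendix~\ref{app:tools}.

\section{Allocation stability}\label{sec:stability}

\subsection{Balancing counts}

For real $n>0$, let $B_a(n)=\big(\sigma_a\sqrt{c_T/n}\big)\vee(c_T/n)$ be the population bonus. It satisfies
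\begin{align}
 \sqrt{\frac nm}\leq\frac{B_a(m)}{B_a(n)}\leq\frac nm,\qquad 0<m\leq n.\label{eq:scaling}
\end{align}
Since $B_2(T-n)-B_1(n)$ increases strictly and continuously from $-\infty$ to $\infty$ on $(0,T)$, there are unique \emph{balancing counts} with
\begin{align}
 B_2(n_{2,T}^\star)=\Delta+B_1(n_{1,T}^\star),\qquad n_{1,T}^\star+n_{2,T}^\star=T.\label{eq:balance}
\end{align}
Both tend to infinity. Indeed, the larger count has bonus $o(1)$ and $\Delta\leq1$, so eventually both bonuses are at most $2$ and both counts are at least $c_T/2$.

\subsection{Running minima}

Define $L_a(n)=\min_{1\leq j\leq n}\UCB_a(j)$, with $L_a(0)=\infty$. This sequence depends only on the rewards of arm $a$, whether or not the policy observes them.

\begin{lemma}\label{lem:order}
Let $k,l\geq0$ be integers with $k+l=T-1$. On every reward path,
\begin{align*}
 n_{1,T}>k\ \Longrightarrow\ L_1(k)\geq L_2(l),\qquad\qquad
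 n_{1,T}\leq k\ \Longrightarrow\ L_1(k)\leq L_2(l).
\end{align*}
\end{lemma}

It therefore suffices to understand $L_a$ at deterministic counts.

\begin{proposition}\label{prop:minimum}
For either arm and any deterministic integers $1\leq n=n_T\leq T$,
\begin{align}
 L_a(n)=\mu_a+B_a(n)+\frac{S_{a,n}}n+\op\Big(\frac{\sigma_a}{\sqrt n}\Big)+\Op\Big(\frac{\sqrt{c_T}}n\Big).\label{eq:fine}
\end{align}
In particular,
\begin{align}
 L_a(n)=\mu_a+B_a(n)+\Op\big(B_a(n)/\sqrt{c_T}\big).\label{eq:coarse}
\end{align}
\end{proposition}

Both statements are proved in Appendix~\ref{app:minimum}. The idea behind \eqref{eq:fine} is that the decreasing bonus forces the minimum to occur at a count $(1-\op(1))n$, where the sample mean is close to $\bar X_{a,n}$.

\subsection{The stability boundary}

Following \cite{fan}, set
\begin{align*}
 r_T=\frac{\Delta}{\sigma_2\sqrt{c_T/T}},\qquad \beta_T=\frac{\sigma_1}{\sigma_2},\qquad
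 \gamma_T=\frac{\sqrt{c_T/T}}{\sigma_2},\qquad
 \fd_T=|1-r_T|\vee\beta_T^{2/3}\vee\gamma_T^{1/2}.
\end{align*}

\begin{theorem}\label{thm:sharp}
For every sequence of reward laws as in Section~\ref{sec:model}:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Arm 1 is stable if and only if $\sqrt{c_T}\,\fd_T\to\infty$, and in that case $n_{1,T}/n_{1,T}^\star\pto1$.
\item Arm 2 is stable, and $n_{2,T}/n_{2,T}^\star\pto1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. To treat all regimes together, it works with
\begin{align}
 \lambda_T=\frac{n_{1,T}^\star}{T},\qquad
 \vartheta_T=\frac{B_1(n_{1,T}^\star)}{B_2(n_{2,T}^\star)},\qquad
 \delta_T=\lambda_T\vee\vartheta_T\in(0,1).\label{eq:delta}
\end{align}
Shifting the allocation by a fixed fraction of the smaller balancing count separates the population indices by at least a constant times $\delta_TB_2(n_{2,T}^\star)$. By \eqref{eq:coarse}, the noise is $\Op(B_2(n_{2,T}^\star)/\sqrt{c_T})$. So both arms are stable when $\sqrt{c_T}\,\delta_T\to\infty$, and a short calculation gives $2\delta_T\geq\fd_T\wedge1$.

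\subsection{The critical count limit}

For necessity, write
\begin{align*}
 \xi_T=\sqrt{c_T}(1-r_T),\qquad b_T=c_T^{3/4}\beta_T,\qquad g_T=c_T\gamma_T,
\end{align*}
so that $\sqrt{c_T}\,\fd_T=|\xi_T|\vee b_T^{2/3}\vee g_T^{1/2}$. If this quantity does not tend to infinity, there is a subsequence along which
\begin{align}
 (\xi_T,b_T,g_T)\longrightarrow(\xi,b,g)\in\R^3.\label{eq:critical}
\end{align}
The relevant scales for the index and the count, and the relevant noise variable, are
\begin{align*}
 s_T=\frac{\sigma_2}{\sqrt T},\qquad v_T=\frac T{\sqrt{c_T}},\qquad Y_T=\frac{S_{2,T}}{\sigma_2\sqrt T}.
\end{align*}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\begin{align*}
 F(z)=\xi+\frac z2-\Big(\frac b{\sqrt z}\vee\frac gz\Big),\qquad z>0.
\end{align*}

\begin{proposition}\label{prop:critical}
Assume \eqref{eq:critical}. Then $Y_T\dto N(0,1)$. If deterministic positive integers $k_T$ satisfy $k_T/v_T\to z\in[0,\infty)$ and $B_1(k_T)/s_T\to t\in[0,\infty]$, then
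\begin{align}
 \Prob\big(\{n_{1,T}\leq k_T\}\,\triangle\,\{Y_T+\xi+z/2>t\}\big)\longrightarrow0,\label{eq:events}
\end{align}
where $\triangle$ denotes symmetric difference. In particular, for every $z>0$,
\begin{align}
 \Prob\big(\{n_{1,T}\leq zv_T\}\,\triangle\,\{Y_T>-F(z)\}\big)\longrightarrow0,\qquad
 \Prob(n_{1,T}\leq zv_T)\longrightarrow\Phi(F(z)),\label{eq:cdf}
\end{align}
and $n_{1,T}/T\pto0$.
\end{proposition}

We prove this in Appendix~\ref{app:critical}. Since $0<\Phi(F(z))<1$ for all $z>0$, no deterministic sequence can approximate the count.

\section{Wald inference for linear targets}\label{sec:inference}

For deterministic $u=(u_1,u_2)\neq0$, the Wald statistic for the target $u_1\mu_1+u_2\mu_2$ is
\begin{align*}
 W_T(u)=\frac{\sum_{a}u_a(\bar X_{a,n_{a,T}}-\mu_a)}{\big(\sum_{a}u_a^2\,\hat\sigma_{a,n_{a,T}}^2/n_{a,T}\big)^{1/2}},
\end{align*}
taken to be zero if the denominator is zero. As in \cite{fan}, the results of this section assume
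\begin{align}
 n_{a,T}\sigma_a^2\pto\infty,\qquad a=1,2.\label{eq:effective}
\end{align}
In particular, $\sigma_1>0$ for large $T$. The next lemma, proved in Appendix~\ref{app:replace}, reduces $W_T$ to sums whose lengths are independent of their terms.

\begin{lemma}\label{lem:replace}
Assume \eqref{eq:effective}. Let $m_{1,T},m_{2,T}$ be positive integers with $n_{a,T}/m_{a,T}\pto1$, where $m_{2,T}$ is deterministic and $m_{1,T}$ is a function of the arm-2 rewards. Define $\zeta_T\in\R^2$ by $\zeta_{a,T}=S_{a,m_{a,T}}/(\sigma_a\sqrt{m_{a,T}})$, and let $e_T(u)$ be the unit vector in the direction of $(u_a\sigma_a/\sqrt{m_{a,T}})_{a=1,2}$. Then, for every sequence $u_T\neq0$,
\begin{align*}
 \zeta_T\dto N(0,I_2),\qquad W_T(u_T)=e_T(u_T)\cdot\zeta_T+\op(1).
\end{align*}
Consequently, $W_T(u_T)\dto N(0,1)$ if $e_T(u_T)$ is within $\op(1)$ of a deterministic sequence.
\end{lemma}

If $\sqrt{c_T}\,\fd_T\to\infty$, Theorem~\ref{thm:sharp} lets us take $m_{a,T}=\lceil n_{a,T}^\star\rceil$, which makes $e_T$ deterministic. Hence
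\begin{align}
 \sqrt{c_T}\,\fd_T\to\infty\quad\Longrightarrow\quad W_T(u_T)\dto N(0,1)\ \text{ for every deterministic sequence }u_T\neq0.\label{eq:stable-wald}
\end{align}

\subsection{Fixed linear targets}

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:effective}. Then $W_T(u)\dto N(0,1)$ for each fixed $u\neq0$.
\end{theorem}

When arm 1 is unstable, we apply Lemma~\ref{lem:replace} with $m_{2,T}=T$ and with $m_{1,T}$ equal to
\begin{align*}
 M_T=\min\{1\leq k\leq T-1:\ \mu_1+B_1(k)\leq L_2(T-1-k)\}.
\end{align*}
This integer exists because $L_2(0)=\infty$, and it depends only on the arm-2 rewards. Up to tie-breaking, it is the auxiliary count of \cite[Proposition~3.2]{fan}.

\begin{proposition}\label{prop:cross}
Under \eqref{eq:effective}, $n_{1,T}/M_T\pto1$.
\end{proposition}

The proposition and the theorem are proved in Appendices~\ref{app:cross} and~\ref{app:fixed}.

\subsection{Uniformity over target coefficients}

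Let $D_T=\sup_{u\neq0}\sup_{z\in\R}|\Prob\{W_T(u)\leq z\}-\Phi(z)|$. Because $\Phi$ is continuous, $D_T\to0$ holds exactly when $W_T(u_T)\dto N(0,1)$ for all deterministic sequences $u_T\neq0$.

\begin{theorem}\label{thm:uniform}
Assume \eqref{eq:effective}. Then $D_T\to0$ if and only if arm 1 is stable.
\end{theorem}

Sufficiency follows from \eqref{eq:stable-wald}. For necessity, we give the two arms comparable weight. By \eqref{eq:cdf}, a negative $Y_T$ goes with a large arm-1 count, which increases the weight on $Y_T$. Appendix~\ref{app:uniform} computes the resulting bias.

\section{Discussion}\label{sec:discussion}

When $b=g=0$, the limit of $n_{1,T}/v_T$ has an atom of mass $\Phi(\xi)$ at zero, and \cite[Section~6]{fan} asks for the size of the counts in this atom. Proposition~\ref{prop:critical} gives it at no extra cost. For fixed $t\in(0,\infty)$, take
\begin{align*}
 k_T=\Big\lceil\frac{c_TT\beta_T^2}{t^2}\vee\frac{c_T}{t\,s_T}\Big\rceil.
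\end{align*}
Then $k_T/v_T\to0$ and $B_1(k_T)/s_T\to t$, so $\Prob(n_{1,T}\leq k_T)\to\Phi(\xi-t)$. As $t$ ranges over $(0,\infty)$, this accounts for the whole atom. We have not worked out the corresponding Wald limits.

Like the original proof, ours uses the fixed exploration level $c_T$. If the bonus grew with the round, an index would no longer be a function of its own arm's rewards and count alone, and Lemma~\ref{lem:order} would need a substitute.

\appendix

\section{Proofs for Section~\ref{sec:stability}: Allocation stability}\label{app:stability}

From now on we write $N=n_{1,T}$ and drop the subscript $T$ where no confusion can arise.

\subsection{Proofs of Lemma~\ref{lem:order} and Proposition~\ref{prop:minimum}}\label{app:minimum}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Suppose $N>k$ and let $1\leq i\leq k$. At some round after initialization, arm 1 was selected while its count was $i$. The arm-2 count $j$ then satisfied $1\leq j\leq T-N\leq l$, so $\UCB_1(i)\geq\UCB_2(j)\geq L_2(l)$. Minimizing over $i$ gives the first implication. The second is the first with the arms exchanged, since $N\leq k$ means $n_{2,T}>l$.
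\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimum}]
Omit the arm label. If $\sigma=0$, then $L(n)=\mu+B(n)$, so assume $\sigma>0$. Let $J\leq n$ be the first count with $\UCB(J)=L(n)$. With $\eta\pto0$ from Lemma~\ref{lem:uniform}, the inequality $\UCB(J)\leq\UCB(n)$ gives $(1-\eta)B(J)\leq(1+\eta)B(n)$. Hence $J/n\pto1$ by \eqref{eq:scaling}.

For both $j=J$ and $j=n$, Lemma~\ref{lem:anscombe} and \eqref{eq:bonus-error} now give
\begin{align*}
 \frac{S_j}j=\frac{S_n}n+\op\Big(\frac\sigma{\sqrt n}\Big),\qquad
 \hat B(j)=B(j)+\Op\Big(\frac{\sqrt c}n\Big).
\end{align*}
The upper bound in \eqref{eq:fine} follows from $L(n)\leq\UCB(n)$. The lower bound follows from $L(n)=\UCB(J)$ and $B(J)\geq B(n)$. Finally, $S_n/n=\Op(\sigma/\sqrt n)$ and $B(n)/\sqrt c=(\sigma/\sqrt n)\vee(\sqrt c/n)$, which gives \eqref{eq:coarse}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

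\begin{proof}
Since $\gamma=g_T/c\to0$, we have $T\sigma_2^2=c/\gamma^2\to\infty$, and $Y\dto N(0,1)$ by \eqref{eq:be}. Let $l=T-1-k$, so that $l/T=1-(z+o(1))/\sqrt c$. Then
\begin{align*}
 B_2(l)=s\sqrt c\,\Big(\sqrt{\frac Tl}\vee\frac{\gamma T}l\Big)=s\Big(\sqrt c+\frac z2+o(1)\Big),\qquad \Delta=s(\sqrt c-\xi_T).
\end{align*}
Also $\sqrt c/l\sim\gamma s=o(s)$, and $S_{2,l}/l=s(Y+\op(1))$ by Lemma~\ref{lem:anscombe}. Applying \eqref{eq:fine} to arm 2 and \eqref{eq:coarse} to arm 1, we obtain
\begin{align*}
 \frac{L_2(l)-\mu_1}s=Y+\xi+\frac z2+\op(1),\qquad \frac{L_1(k)-\mu_1}s\pto t.
\end{align*}
Since $Y$ has a continuous limit law, Lemma~\ref{lem:order} gives \eqref{eq:events}. For \eqref{eq:cdf}, take $k=\lfloor zv\rfloor$ and note that $B_1(zv)/s=(b_T/\sqrt z)\vee(g_T/z)$. Finally, $F(z)\to\infty$ as $z\to\infty$, so $N/v$ is tight and $N/T\pto0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

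\begin{proof}
Write $x=n_{1,T}^\star$, $y=n_{2,T}^\star$, and $A=B_2(y)$. With the notation \eqref{eq:delta}, the balancing equation \eqref{eq:balance} gives $B_1(x)=\vartheta A$ and $\Delta=(1-\vartheta)A$.

\smallskip
\textit{Step 1: $2\delta\geq\fd\wedge1$.} We may assume $\delta<1/2$. Then $x<y$, so $c/y<c/x\leq B_1(x)<A$. Thus $A=\sigma_2\sqrt{c/y}$. Dividing $\Delta=(1-\vartheta)A$, $\sigma_1\sqrt{c/x}\leq\vartheta A$, and $c/x\leq\vartheta A$ by $\sigma_2\sqrt{c/T}$ gives
\begin{align}
 r=\frac{1-\vartheta}{\sqrt{1-\lambda}},\qquad
 \beta\leq\frac{\vartheta\sqrt\lambda}{\sqrt{1-\lambda}},\qquad
 \gamma\leq\frac{\vartheta\lambda}{\sqrt{1-\lambda}}.\label{eq:relations}
\end{align}
As $1\leq(1-\lambda)^{-1/2}\leq1+\delta$, we get $|1-r|\leq\delta$, $\beta\leq2\delta^{3/2}$, and $\gamma\leq2\delta^2$. Hence $\fd\leq2\delta$.

\smallskip
\textit{Step 2: if $\sqrt c\,\delta\to\infty$, then $N/x\pto1$ and $n_{2,T}/y\pto1$.} Fix $\eps\in(0,1/2)$ and put
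\begin{align*}
 h=\eps(x\wedge y)\to\infty,\qquad k_\pm=\lfloor x\pm h\rfloor,\qquad l_\pm=T-1-k_\pm.
\end{align*}
Both $\pm(k_\pm-x)$ and $\pm(y-l_\pm)$ lie in $[h-1,h+1]$, so $k_\pm/x$ and $l_\pm/y$ lie in $[1/2,2]$ for large $T$. For $0<m\leq2n$, \eqref{eq:scaling} gives
\begin{align*}
 |B_a(m)-B_a(n)|\geq B_a(n)\,\big|1-\sqrt{n/m}\big|\geq B_a(n)\frac{|m-n|}{4n}.
\end{align*}
Subtracting \eqref{eq:balance}, we find that for large $T$,
\begin{align*}
 \pm\{B_2(l_\pm)-\Delta-B_1(k_\pm)\}
 &=|B_2(l_\pm)-B_2(y)|+|B_1(k_\pm)-B_1(x)|\\
 &\geq\frac{hA}8\Big(\frac1y+\frac\vartheta x\Big)\geq\frac{\eps\delta A}8.
\end{align*}
The last inequality holds because $(x\wedge y)(1/y+\vartheta/x)$ is at least $1$ if $x\geq y$, and at least $\lambda+\vartheta$ otherwise. By \eqref{eq:coarse} and \eqref{eq:scaling}, $L_2(l_\pm)-L_1(k_\pm)$ differs from the expression in braces by $\Op(A/\sqrt c)=\op(\delta A)$. It therefore has sign $\pm$ with probability tending to one. On that event Lemma~\ref{lem:order} gives $k_-<N\leq k_+$, so $|N-x|=|n_{2,T}-y|\leq\eps(x\wedge y)$.

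\smallskip
\textit{Step 3: conclusion.} If $\sqrt c\,\fd\to\infty$, Steps 1 and 2 give $N/x\pto1$. Otherwise, pass to a subsequence satisfying \eqref{eq:critical}. By \eqref{eq:cdf}, both $\Prob(N\leq v)$ and $\Prob(N>2v)$ have positive limits. A deterministic $m$ with $N/m\pto1$ would then satisfy both $\limsup m/v\leq1$ and $\liminf m/v\geq2$, which is impossible. This proves (i).

For (ii), Step 2 leaves only subsequences on which $\sqrt c\,\delta$ is bounded. On these, $y/T=1-\lambda\to1$, and $\sqrt c\,\fd$ is bounded by Step 1. Along a further subsequence, Proposition~\ref{prop:critical} gives $N/T\pto0$, and hence $n_{2,T}/y\pto1$.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}: Wald inference}\label{app:inference}

\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:replace}

\begin{proof}
By \eqref{eq:effective}, $m_a\sigma_a^2\pto\infty$, so \eqref{eq:be} gives $\zeta_2\dto N(0,1)$. Conditioning on the arm-2 rewards fixes both $\zeta_2$ and $m_1$, and the conditional distribution function of $\zeta_1$ is within $3/(\sigma_1\sqrt{m_1})\pto0$ of $\Phi$. Hence $\zeta\dto N(0,I_2)$.

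Each $m_a$ is independent of the rewards of arm $a$. Lemma~\ref{lem:anscombe} and \eqref{eq:variance-error} therefore give
\begin{align*}
 \bar X_{a,n_a}-\mu_a=\frac{\sigma_a}{\sqrt{m_a}}\{\zeta_a+\op(1)\},\qquad
 \hat\sigma_{a,n_a}^2=\sigma_a^2+\Op\Big(\frac{\sigma_a}{\sqrt{m_a}}\Big)=\sigma_a^2\{1+\op(1)\}.
\end{align*}
With $e=e_T(u_T)$, it follows that
\begin{align*}
 W_T(u_T)=\frac{\sum_ae_a\{\zeta_a+\op(1)\}}{\big(\sum_ae_a^2\{1+\op(1)\}\big)^{1/2}}=e\cdot\zeta+\op(1).
\end{align*}
For the last claim, pass to a subsequence on which $e$ converges in probability to a constant unit vector.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cross}}\label{app:cross}

\begin{proof}
Let $\eta$ be the arm-1 error in Lemma~\ref{lem:uniform}, and work on $\{\eta<1\}$. Since $B_1$ is decreasing, $|L_1(k)-\mu_1-B_1(k)|\leq\eta B_1(k)$ for all $1\leq k\leq T$. Lemma~\ref{lem:order}, the monotonicity of $L_2$, and the definition of $M$ give
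\begin{align*}
 N>M&\quad\Longrightarrow\quad L_1(N-1)\geq L_2(T-N)\geq L_2(T-1-M)\geq\mu_1+B_1(M),\\
 N<M&\quad\Longrightarrow\quad L_1(N)\leq L_2(T-1-N)\leq L_2(T-M)<\mu_1+B_1(M-1).
\end{align*}
By \eqref{eq:scaling}, the first case implies $N-1\leq(1+\eta)^2M$, and the second implies $M-1\leq(1-\eta)^{-2}N$. The result follows because $\eta\pto0$ and, by \eqref{eq:effective}, $N\pto\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
By \eqref{eq:stable-wald}, it suffices to treat subsequences satisfying \eqref{eq:critical}. By Propositions~\ref{prop:critical} and~\ref{prop:cross}, Lemma~\ref{lem:replace} then applies with $(m_1,m_2)=(M,T)$. If $u_2=0$, then $e_T(u)=(\operatorname{sgn}u_1,0)$, and we are done.

If $u_2\neq0$, let $k=\lfloor\sqrt c\,T\beta^2\rfloor$. This is eventually positive, since $T\beta^2\geq T\sigma_1^2\to\infty$. Moreover,
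\begin{align*}
 k/v\leq b_T^2/\sqrt c\to0,\qquad B_1(k)/s\geq\beta\sqrt{cT/k}\geq c^{1/4}\to\infty.
\end{align*}
By \eqref{eq:events} with $t=\infty$, we have $N>\sqrt c\,T\beta^2$ with probability tending to one. Hence $\sigma_1^2/M=\op(\sigma_2^2/T)$ and $e_T(u)\pto(0,\operatorname{sgn}u_2)$. Lemma~\ref{lem:replace} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
If arm 1 is stable, then $D_T\to0$ by Theorem~\ref{thm:sharp} and \eqref{eq:stable-wald}. Otherwise, pass to a subsequence satisfying \eqref{eq:critical}, and apply Lemma~\ref{lem:replace} with $(m_1,m_2)=(M,T)$ and $u_T=(\sqrt v/\sigma_1,\sqrt T/\sigma_2)$. Then $\zeta_2=Y$ and $W_T(u_T)=W^\circ+\op(1)$, where
\begin{align*}
 W^\circ=\frac{\zeta_1}{\sqrt{1+M/v}}+\omega(M/v)\,Y,\qquad \omega(z)=\sqrt{\frac z{1+z}}.
\end{align*}
Since $\E(W^\circ)^2\leq\E\|\zeta\|^2=2$, the variables $W^\circ$ are uniformly integrable. So $D_T\to0$ would imply $\E W^\circ\to0$.

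Given the arm-2 rewards, $\zeta_1$ has mean zero. Also, $\E Y^2=1$, and $\omega(M/v)-\omega(N/v)$ is bounded and tends to zero in probability. Hence
\begin{align*}
 \E W^\circ=\E[\omega(N/v)Y]+o(1)=\int_0^\infty\E[Y\mathbf 1\{N>zv\}]\,\omega'(z)\,dz+o(1).
\end{align*}
The expectation inside the integral is at most one in absolute value. By \eqref{eq:cdf} and uniform integrability of $Y$, it tends to $\int_{-\infty}^{-F(z)}w\varphi(w)\,dw=-\varphi(F(z))$. Since $\omega'$ is positive and integrable, dominated convergence gives
\begin{align*}
 \E W^\circ\longrightarrow-\int_0^\infty\varphi(F(z))\,\omega'(z)\,dz<0.
\end{align*}
Thus $D_T\not\to0$.
\end{proof}

\section{Probability lemmas}\label{app:tools}

This appendix concerns a single arm, whose label we omit. We quote two textbook results \cite[Sections~4.4 and~3.4]{durrett}. The first is Doob's maximal inequality: partial sums $V_j$ of independent centered variables satisfy
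\begin{align}
 \Prob\Big(\max_{j\leq n}|V_j|>x\Big)\leq\frac{\E|V_n|^p}{x^p},\qquad x>0,\ p\geq1.\label{eq:doob}
\end{align}
The second is the Berry--Esseen theorem. For $\sigma>0$ and rewards in $[0,1]$, it gives
\begin{align}
 \sup_{z\in\R}\Big|\Prob\Big(\frac{S_n}{\sigma\sqrt n}\leq z\Big)-\Phi(z)\Big|\leq\frac{3\,\E|X_1-\mu|^3}{\sigma^3\sqrt n}\leq\frac3{\sigma\sqrt n}.\label{eq:be}
\end{align}

Let $Q_j=\sum_{i\leq j}\{(X_i-\mu)^2-\sigma^2\}$. Both $S_j$ and $Q_j$ have i.i.d.\ centered increments that are bounded by one and have variance at most $\sigma^2$. Since $\hat\sigma_j^2-\sigma^2=Q_j/j-(S_j/j)^2$ and $|S_j|\leq j$,
\begin{align}
 |\hat\sigma_j^2-\sigma^2|\leq\frac{|S_j|+|Q_j|}j.\label{eq:variance-error}
\end{align}
Next, $|\hat B(j)-B(j)|\leq|\hat B(j)^2-B(j)^2|/B(j)\leq c\,|\hat\sigma_j^2-\sigma^2|/(jB(j))$. Therefore
\begin{align}
 |\hat B(j)-B(j)|\leq\frac{c}{(\sigma\sqrt{cj})\vee c}\cdot\frac{|S_j|+|Q_j|}j.\label{eq:bonus-error}
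\end{align}

\subsection{Uniform approximation of the index}

\begin{lemma}\label{lem:uniform}
We have $\displaystyle\eta:=\max_{1\leq j\leq T}\frac{|\UCB(j)-\mu-B(j)|}{B(j)}\pto0$.
\end{lemma}

\begin{proof}
By \eqref{eq:bonus-error}, the numerator is at most $2(|S_j|+|Q_j|)/j$. It thus suffices to show that $\max_{j\leq T}|V_j|/(jB(j))\pto0$ for $V\in\{S,Q\}$. For an integer $m\geq1$, put $w=(m\sigma^2)\vee c\geq1$. Then $jB(j)\geq\sqrt{cw}$ for $j\geq m$, and $\E V_{2m}^4\leq3(2m\sigma^2)^2+2m\sigma^2\leq14w^2$. By \eqref{eq:doob} with $p=4$,
\begin{align*}
 \Prob\Big(\max_{m\leq j\leq2m}\frac{|V_j|}{jB(j)}>\eps\Big)\leq\frac{14}{\eps^4c^2}.
\end{align*}
Sum over the at most $1+\log_2T$ powers of two $m\leq T$, and use $c=\rho\log T$.
\end{proof}

\subsection{Replacing a random count}

\begin{lemma}\label{lem:anscombe}
Let $\sigma>0$, and let $m$ and $J$ be random positive integers such that $m$ is independent of the arm's rewards and $J/m\pto1$. For $V\in\{S,Q\}$,
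\begin{align*}
 V_m=\Op(\sigma\sqrt m),\qquad V_J-V_m=\op(\sigma\sqrt m).
\end{align*}
\end{lemma}

\begin{proof}
The first bound holds because $\E[V_m^2\mid m]\leq m\sigma^2$. For the second, fix $\kappa\in(0,1)$, condition on $m$, and apply \eqref{eq:doob} with $p=2$ to the $\lfloor\kappa m\rfloor$ increments on either side of $m$. This gives
\begin{align*}
 \Prob\big(|V_J-V_m|>\eps\sigma\sqrt m\big)\leq\Prob(|J/m-1|>\kappa)+2\kappa/\eps^2.
\end{align*}
Let $T\to\infty$ and then $\kappa\downarrow0$.
\end{proof}

\end{document}
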